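# Sharp bandwidth thresholds for oracle efficiency and simultaneous inference in partially linear single-index models for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharp bandwidth conditions are obtained for the plug-in simultaneous confidence band of the link function in a partially linear single-index model with $n$ subjects and $N$ observations. The index covariates are bounded, of fixed dimension and not determined by the index. The errors are independent of the covariates and the link is Hölder continuous. The bandwidth $h$ undersmooths and is compatible with the error moments and with the numbers of visits, which may grow. In this setting, the local linear estimator is within $O_p(n^{-1/2})$ of the oracle for every $\sqrt n$-consistent parameter estimator if and only if $Nh^3/\log n$ is bounded away from zero. Its maximal deviation has the usual Gumbel limit for every such estimator if and only if $nh^2/\log n\to\infty$. The existing theory for this model requires $nh^4\to\infty$. The second threshold comes from a functional limit theorem: as a process in the index direction, the maximal noise deviation converges to a mixed Smith max-stable process. Under an additional smoothness condition on the design, this threshold disappears for estimators that are linear up to $o_p(h/\sqrt{\log n})$, and for arbitrary $\sqrt n$-consistent estimators after a small random perturbation.

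**Keywords and phrases:** Generated covariate, local linear smoothing, longitudinal data, max-stable process, oracle efficiency, simultaneous confidence band.

## 1. Introduction

Partially linear single-index models describe a nonlinear effect of several covariates with only one-dimensional smoothing. For longitudinal data they take the form

$$Y_{ij}=X_{ij}^\top\beta+\phi(Z_{ij}^\top\theta)+\varepsilon_{ij},\qquad 1\le j\le N_i,\ 1\le i\le n,\tag{1.1}$$

with $\beta\in\mathbb R^p$, a unit vector $\theta\in\mathbb R^q$ and an unknown link $\phi$. A simultaneous confidence band (SCB) for $\phi$ is usually built by estimating $\Theta=(\beta,\theta)$, smoothing against the estimated index, and using the extreme value calibration of Bickel and Rosenblatt (1973).

For independent data, such bands were studied by Li et al. (2014) and Gu and Yang (2015). Cao et al. (2018) obtained SCBs for sparse longitudinal regression with an observed smoothing variable. The closest work is Cai, Jin and Wang (2020). For model (1.1) with bounded $N_i$, a twice continuously differentiable link and $nh^4\to\infty$, they showed that any $\sqrt n$-consistent estimator of $\Theta$ gives a link estimator uniformly within $O_p(n^{-1/2})$ of the oracle that knows $\Theta$. The Gumbel limit then passes from the oracle to the feasible estimator. More recently, Zhang et al. (2026) recommended cluster bootstrap bands for a generalized version of the model.

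A related literature treats generated covariates. Mammen et al. (2012) expanded the feasible estimator around the oracle for independent data with subexponential errors, assuming that the first-stage error is smaller than $h$ by a power of $n$. Their remainder already points to the bandwidth exponents $1/3$ and $1/2$ as sufficient. Wu et al. (2026) analyzed a plug-in smoother whose first stage uses an independent sample.

A comparison with the oracle cannot show where the band actually fails, and it is of no help when the index error exceeds the bandwidth. We therefore study the maximal deviation as a random function of the index direction. Under Assumptions (A1)–(A5) below and a nondegeneracy condition, we find necessary and sufficient bandwidth conditions for both conclusions of Cai, Jin and Wang (2020), together with the exact worst-case coverage at the critical scale. Under a further design condition (A6), we prove validity beyond that scale, without sample splitting, for nearly linear and for randomly perturbed estimators. To our knowledge these results are new even when every $N_i=1$.

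The limit process is a mixture version of the model of Smith (1990). That such processes arise from highly correlated Gaussian maxima is known from Hüsler and Reiss (1989) and Kabluchko et al. (2009). Our tightness argument adapts the convexity lemma familiar from Pollard (1991). The random perturbation is akin to Le Cam's discretization device and to randomization in selective inference (Tian and Taylor (2018)).

Section 2 states the main results and Section 3 the decompositions behind them. Section 4 discusses implementation and Section 5 concludes. Proofs are in the Appendix.

## 2. Asymptotic theory for the plug-in SCB

The dimensions $p,q$ are fixed. The $N_i$ are nonrandom and may depend on $n$. Write $N=\sum_iN_i$, $\bar N=\max_iN_i$ and $U_{ij}=Z_{ij}^\top\theta$. The band is built on $I=[a_0,b_0]$, which lies in the interior of a compact interval $J$. For a nonrandom bandwidth $h$ and $\vartheta\in\mathbb R^q$, not necessarily of unit length, put

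$$x_{ij}=x_{ij}(u,\vartheta)=(Z_{ij}^\top\vartheta-u)/h .$$

The local linear estimator $\hat\phi(u;\beta',\vartheta)$ is the intercept $c_0$ of the minimizer of

$$\sum_{i,j}\{Y_{ij}-X_{ij}^\top\beta'-c_0-c_1x_{ij}\}^2K(x_{ij}).$$

The oracle is $\hat\phi(u;\Theta)$, and the feasible estimator is $\hat\phi(u;\hat\Theta)$ with $\hat\Theta=(\hat\beta,\hat\theta)$. We use the variance estimator of Cai, Jin and Wang (2020),

$$\hat C_n(u)=\frac1{Nh\hat f^2(u)}\sum_i\Big\{\sum_jK(x_{ij}(u,\hat\theta))\hat\varepsilon_{ij}\Big\}^2 .$$

Here $\hat\varepsilon_{ij}=Y_{ij}-X_{ij}^\top\hat\beta-\hat\phi(Z_{ij}^\top\hat\theta;\hat\Theta)$, and $\hat f$ is the kernel density estimator of the $Z_{ij}^\top\hat\theta$ with kernel $K$ and a nonrandom bandwidth $h_f\asymp n^{-1/5}$. With $\|\cdot\|$ the $L^2$ norm, let

$$\lambda=\frac{\|K'\|^2}{\|K\|^2},\qquad \ell=\frac{b_0-a_0}h,\qquad a=\sqrt{2\log\ell},\qquad b=a+\frac1a\log\frac{\sqrt\lambda}{2\pi},$$

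$$D_n(\hat\Theta)=a\Big\{\sup_{u\in I}\sqrt{Nh/\hat C_n(u)}\,\big|\hat\phi(u;\hat\Theta)-\phi(u)\big|-b\Big\}.$$

The two properties of interest are oracle efficiency,

$$\sup_{u\in I}|\hat\phi(u;\hat\Theta)-\hat\phi(u;\Theta)|=O_p(n^{-1/2}),\tag{2.1}$$

and the Gumbel limit,

$$P\{D_n(\hat\Theta)\le z\}\to\exp(-2e^{-z}),\qquad z\in\mathbb R.\tag{2.2}$$

In the following assumptions, $c$ and $C$ are positive constants free of $n,i,j$.

(A1) *On $J$, $\phi$ is Hölder of order $\gamma\in(0,2]$. For $\gamma>1$ this means that $\phi'$ is Hölder of order $\gamma-1$.*

(A2) *Subjects are independent, and the error vector of each subject is independent of its covariates. For some $s>2$, $\mathrm E\varepsilon_{ij}=0$, $\mathrm E\varepsilon_{ij}^2\ge c$ and $\mathrm E|\varepsilon_{ij}|^s+\mathrm E|X_{ij}|^s\le C$. Also $\mathrm E(|X_{ij}|\mid U_{ij}=u)\le C$ on $J$.*

(A3) *$K$ is a symmetric density that vanishes outside $[-1,1]$, and $K''$ is Lipschitz on $\mathbb R$.*

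(A4) *Each $Z_{ij}$ has the law of a fixed bounded vector $Z$. On $J$, $U=Z^\top\theta$ has a density $f\ge c$, and $f(u)$, $m(u)=\mathrm E(Z\mid U=u)$ and $\Sigma(u)=\mathrm{Cov}(Z\mid U=u)$ are Hölder of some positive order. For $j\ne k$, $(U_{ij},U_{ik})$ has a density bounded by $C$ on $J^2$.*

(A5) *For some $\eta>0$ and all large $n$, $\bar Nh\le N^{-\eta}$ and $\bar N^2N^{2/s}\le N^{1-\eta}h$. Moreover $Nh\{h^{2\gamma}+n^{-(\gamma\wedge1)}\}\log n\to0$.*

These are implied by the assumptions of Cai, Jin and Wang (2020), read with a common law for the $Z_{ij}$ and constants uniform over subjects. There $\bar N$ is bounded, $\gamma=2$, $s>8/3$, $nh^4\to\infty$ and $nh^5\log n\to0$, which gives (A5). For bounded $\bar N$ and $h=n^{-\kappa}$, (A5) says

$$\max\{1/(2\gamma+1),\,1-\gamma\}<\kappa<1-2/s .$$

Two further conditions are used only where stated.

(A6) *For all $\vartheta$ near $\theta$, (A4) and the conditional moment bound in (A2) hold for $Z_{ij}^\top\vartheta$ with common constants. The corresponding $f_\vartheta(u),m_\vartheta(u),\Sigma_\vartheta(u)$ are jointly Hölder in $(\vartheta,u)$.*

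(ND) *$\Sigma(u)\neq0$ for some $u\in I$.*

Given (A4), condition (A6) holds if $Z$ has a Lipschitz density on $\mathbb R^q$, and the densities of the pairs $(Z_{ij},Z_{ik})$ and the functions $\mathrm E(|X_{ij}|\mid Z_{ij})$ are uniformly bounded. Since $\Sigma(u)\theta=0$, condition (ND) provides a unit vector $e\perp\theta$ with $e^\top\Sigma(u)e\ge c$ on a subinterval of $I$. We fix this $e$.

A *modification* of an estimator is another estimator that differs from it by at most a nonrandom constant times $n^{-1/2}$. It is $\sqrt n$-consistent under every law under which the original is.

**Theorem 2.1.** *Let (A1)–(A5) hold.*

*(i) If $\liminf Nh^3/\log n>0$, every $\sqrt n$-consistent estimator satisfies (2.1).*

*(ii) If $\liminf Nh^3/\log n=0$ and (ND) holds, every $\sqrt n$-consistent estimator has a modification that violates (2.1).*

*(iii) In the setting of (ii), let $\bar N$ be bounded, $\phi$ be Lipschitz on $\mathbb R$, and the errors be i.i.d. $N(0,1)$. There are unit vectors $\theta_n=\theta+O(n^{-1/2})$ such that no estimator of $\phi$, of any form, is within $O_p(n^{-1/2})$ of the respective oracle, uniformly on $I$, under both $\theta$ and $\theta_n$.*

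The band remains valid well past this point. Let $U^*$ be uniform on $I$ and, given $U^*$, let $\xi\sim N(0,\lambda\Sigma(U^*))$. Take i.i.d. copies $(U_k^*,\xi_k)$ and an independent Poisson process $\{\Gamma_k\}$ on $\mathbb R$ with intensity $2e^{-z}dz$. Define

$$\mathbb M(t)=\max_k\Big\{\Gamma_k+t^\top\xi_k-\frac\lambda2t^\top\Sigma(U_k^*)t\Big\},\qquad t\in\mathbb R^q .$$

On a compact set only finitely many terms exceed a given level, so $\mathbb M$ is continuous. For compact $\mathcal T$ and continuous $z(\cdot)$, the Poisson void probability gives

$$P\{\mathbb M\le z\text{ on }\mathcal T\}=\exp\Big[-2\,\mathrm E\sup_{t\in\mathcal T}\exp\Big\{t^\top\xi-\frac\lambda2t^\top\Sigma(U^*)t-z(t)\Big\}\Big].\tag{2.3}$$

In particular, each $\mathbb M(t)$ has the law in (2.2). With $\bar\sigma^2=N^{-1}\sum_{i,j}\mathrm E\varepsilon_{ij}^2$, the standardized noise and its maximal deviation are

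$$G_n(u,\vartheta)=\frac{\sum_{i,j}K(x_{ij})\varepsilon_{ij}}{\{Nh\bar\sigma^2\|K\|^2f(u)\}^{1/2}},\qquad M_n(\vartheta)=a\Big\{\sup_{u\in I}|G_n(u,\vartheta)|-b\Big\}.$$

We call $\tilde\theta$ a *regular center* if either $\tilde\theta=\theta$, or (A6) holds and

$$\tilde\theta=\theta+r_nn^{-1/2}\sum_i\psi_i,\qquad 0<r_n\le n^{-1/2}.\tag{2.4}$$

In (2.4), $r_n$ is nonrandom and $\psi_i$ is a centered function of the data of subject $i$ with $\mathrm E|\psi_i|^3\le C$. The $\psi_i$ take values in a fixed subspace $\mathcal L$, on which their covariance matrices have eigenvalues at least $c$.

**Theorem 2.2.** *Under (A1)–(A5), for every regular center $\tilde\theta$ and every $R>0$, the process $t\mapsto M_n(\tilde\theta+ht/a)$ converges weakly to $\mathbb M$ in $C([-R,R]^q)$.*

Thus the band responds to the index direction on the scale $h/a\asymp h/\sqrt{\log n}$. The cost of a data-dependent choice on this scale is measured by

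$$W(\mathcal T)=\mathrm E\sup_{t\in\mathcal T}\exp\Big\{t^\top\xi-\frac\lambda2t^\top\Sigma(U^*)t\Big\},$$

an average of Wills functionals in the sense of Vitale (1996).

**Theorem 2.3.** *Let (A1)–(A5) hold with $h/a=O(n^{-1/2})$. Let $\tilde\theta$ be a regular center, $\mathcal T\subset\mathbb R^q$ be nonempty and compact, and $\hat\beta$ be $\sqrt n$-consistent. If $\hat\theta=\tilde\theta+(h/a)\{\hat t+o_p(1)\}$ for a random $\hat t\in\mathcal T$, then*

$$\liminf_n P\{D_n(\hat\Theta)\le z\}\ge\exp\{-2W(\mathcal T)e^{-z}\}.$$

*The probability converges to the right side when $\hat t$ maximizes $M_n(\tilde\theta+ht/a)$ over $\mathcal T$.*

The next theorem is the sharp form of Theorem 2.4 of Cai, Jin and Wang (2020).

**Theorem 2.4.** *Let (A1)–(A5) hold.*

*(i) If $nh^2/\log n\to\infty$, every $\sqrt n$-consistent estimator satisfies (2.2).*

*(ii) If $nh^2/\log n\not\to\infty$ and (ND) holds, then for any $z\in\mathbb R$ and $\epsilon>0$, every $\sqrt n$-consistent estimator has a modification $\hat\Theta$ with $\liminf_nP\{D_n(\hat\Theta)\le z\}<\epsilon$.*

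*(iii) With no further condition on $h$, (2.2) holds for every $\sqrt n$-consistent estimator such that $\hat\theta=\tilde\theta+o_p(h/\sqrt{\log n})$ for a regular center $\tilde\theta$.*

By part (iii), under (A6) only the nonlinear part of $\hat\theta$ has to be small relative to $h$. The linear part may exceed $h$ by a power of $n$. For an estimator with no known expansion, there is the following remedy.

**Theorem 2.5.** *Let (A1)–(A6) hold and let $\hat\Theta$ be $\sqrt n$-consistent. Choose $\omega_n\to\infty$ with*

$$\omega_n\le\log n,\qquad Nh(\omega_n^2/n)^{\gamma\wedge1}\log n\to0,\tag{2.5}$$

*which (A5) makes possible. Let $\zeta\sim N(0,I_q)$ be independent of the data, and let $\theta^*$ be $\hat\theta+\omega_nn^{-1/2}\zeta$ scaled to unit length. Then $(\hat\beta,\theta^*)$ satisfies (2.2).*

**Corollary 2.1.** *Let $\alpha\in(0,1)$ and $Q_{1-\alpha}=-\log\{-\frac12\log(1-\alpha)\}$. Under the conditions of Theorem 2.4(i) or (iii), the band*

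$$\hat\phi(u;\hat\Theta)\pm\{\hat C_n(u)/(Nh)\}^{1/2}(b+Q_{1-\alpha}/a),\qquad u\in I,$$

*covers $\phi$ with probability tending to $1-\alpha$. Under the conditions of Theorem 2.5, the same is true of the band computed from $(\hat\beta,\theta^*)$.*

## 3. Error decomposition

Assumptions (A1)–(A5) are in force throughout this section. For an arbitrary fixed $R$, let $\mathcal N$ be the closed ball around $\theta$ of radius $Rh/a$. When (A6) holds, the radius is enlarged to $Rh/a+2n^{-1/2}\log^2n$. The first proposition reduces the feasible statistic to the noise.

**Proposition 3.1.** *Suppose that $\hat\beta-\beta=O_p(n^{-1/2})$ and $\hat\theta-\theta=O_p(\omega_nn^{-1/2})$, where $\omega_n\ge1$ satisfies (2.5), and that $P(\hat\theta\in\mathcal N)\to1$. Then $D_n(\hat\Theta)=M_n(\hat\theta)+o_p(1)$.*

The next two give tightness and finite-dimensional convergence.

**Proposition 3.2.** *There is $\Lambda_n=O_p(1)$ such that $M_n(\vartheta)+\Lambda_n(a/h)^2|\vartheta|^2$ is convex on $\mathcal N$.*

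**Proposition 3.3.** *For fixed $t_1,\dots,t_k$, the vector $\{M_n(\theta_n+ht_l/a)\}_{l\le k}$ converges in law to $\{\mathbb M(t_l)\}_{l\le k}$ when $\theta_n=\theta$. Under (A6), this holds for every nonrandom sequence with $|\theta_n-\theta|\le n^{-1/2}\log^2n$.*

The last describes the distance to the oracle. Put $\delta_n=a/\sqrt{Nh}$ and

$$\Delta_n(u)=\{Nhf(u)\}^{-1}\sum_{i,j}K'(x_{ij}(u,\theta))Z_{ij}\varepsilon_{ij}.$$

**Proposition 3.4.** *Uniformly in $u\in I$, $|\tau|\le R/a$ and $\beta'$,*

$$\hat\phi(u;\beta',\theta+h\tau)-\hat\phi(u;\Theta)=\tau^\top\Delta_n(u)+O_p\big\{|\tau|(\delta_n/a+h^{\gamma\wedge1})+|\beta'-\beta|\big\}.$$

*Moreover $\sup_I|\Delta_n|=O_p(\delta_n)$. Under (ND), $P(\sup_I|e^\top\Delta_n|\ge c\delta_n)\to1$ for some $c>0$.*

## 4. Implementation

The band in Corollary 2.1 is computed by the formula of Cai, Jin and Wang (2020). The triweight kernel $\frac{35}{32}(1-x^2)_+^3$ satisfies (A3).

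Small bandwidths matter when the link is rough. For bounded $\bar N$, undersmoothing is compatible with $nh^4\to\infty$ only if $\gamma>3/2$. Theorem 2.4(i) accommodates every $\gamma>1/2$ when $s>2+1/\gamma$. Theorems 2.4(iii) and 2.5 accommodate every $\gamma>0$ when (A6) holds and $s$ is large enough. Growing numbers of visits are also covered: for $\gamma=2$, $s\ge5$ and $h=N^{-1/5}\log^{-1/2}N$, (A5) allows $\bar N\le N^{1/5-\epsilon}$ for any $\epsilon>0$.

Since (A5) implies $nh\ge N^\eta$, a remainder $O_p(n^{-1})$ is always small enough in Theorem 2.4(iii). Under (A6), this covers smooth functions of subject averages whose influence functions meet the conditions following (2.4). For other estimators Theorem 2.5 can be used, for example with $\omega_n=\log\log n$ when $\gamma\ge1$. In the setting of Theorem 2.3, replacing $Q_{1-\alpha}$ by $Q_{1-\alpha}+\log W(\mathcal T)$ gives worst-case asymptotic coverage exactly $1-\alpha$.

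## 5. Concluding remarks

Under (A1)–(A5) and (ND), oracle efficiency and validity of the SCB have different thresholds, $Nh^3\asymp\log n$ and $nh^2\asymp\log n$. The second is a worst-case statement over $\sqrt n$-consistent estimators. It does not assert that any particular estimating equation method fails.

We do not claim that (A5) itself is necessary. It excludes dense designs in which $\bar Nh$ does not vanish. The results are asymptotic, and no numerical study is reported.

## Appendix

Constants $c,C$ may change from line to line, and (A1)–(A5) are assumed. From (A5) and $N\le n\bar N$,

$$N^{-1}\le h\le N^{-\eta},\quad \bar N\le N^{1/3},\quad nh\ge N^\eta,\quad Nh/n\le N^{-\eta},\quad N^{2/s}/n\le N^{-\eta}.\tag{A.1}$$

Hence $a^2\asymp\log n\asymp\log N$. Fix a compact interval $I'$ with $I\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}J$. Unless stated otherwise, bounds are uniform over $(u,\vartheta)\in I'\times\mathcal N$. All arguments also apply along subsequences.

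### A.1. Preliminaries

The first two lemmas collect known results.

**Lemma A.1** (Chernozhukov et al. (2017), Proposition 2.1 and the Gaussian comparison underlying Remark 4.1)**.** *Let $S$ be a sum of at most $n$ independent centered vectors in $\mathbb R^d$, $d\ge3$, whose coordinates are bounded by $\delta$. Suppose the coordinates of $S$ have variances in $[c,C]$. Let $S'$ be centered Gaussian, with covariances within $\Delta$ of those of $S$. Then, for every rectangle $B$,*

$$|P(S\in B)-P(S'\in B)|\le C'\big[\{\delta^2\log^7(dn)\}^{1/6}+\Delta^{1/3}\log^{2/3}d\big].$$

**Lemma A.2.** *(i) (Dudley's and Borell's inequalities; Adler and Taylor (2007).) Let $G$ be a continuous centered Gaussian process on an interval of length at most $\ell+2$. Suppose $\operatorname{Var}G(x)\le\sigma^2\le C$ and $\mathrm E\{G(x)-G(x')\}^2\le C|x-x'|^c$. On each unit interval, for $y\ge0$,*

$$P\{\sup|G|>C'\sigma\log^{1/2}(3+1/\sigma)+\sigma y\}\le e^{-y^2/2}.$$

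*By a union bound, $\sup|G|\le\sigma(a+1)+C'\sigma\log^{1/2}(3+1/\sigma)$ on the whole interval with probability tending to one.*

*(ii) (Leadbetter et al. (1983), Theorem 12.2.9.) Let $G$ be centered stationary Gaussian with covariance $r(x)=1-\lambda x^2/2+o(x^2)$ and $r(x)<1$ for $x\neq0$. For fixed $\rho>0$, as $w\to\infty$,*

$$P\Big(\sup_{[0,\rho]}G>w\Big)=\{1+o(1)\}\frac{\rho\sqrt\lambda}{2\pi}e^{-w^2/2}.$$

*(iii) (Arratia et al. (1989), Theorem 1.) Suppose each of finitely many events $A_k$ is independent of the family of those indexed outside a set $\mathcal V_k\ni k$. The probability that none occurs differs from $\exp\{-\sum_kP(A_k)\}$ by at most*

$$\sum_k\sum_{k'\in\mathcal V_k}P(A_k)P(A_{k'})+\sum_k\sum_{k'\in\mathcal V_k\setminus\{k\}}P(A_k\cap A_{k'}).$$

**Lemma A.3.** *We have $\mathrm E(1+|X_{ij}|)1\{|x_{ij}|\le1\}\le Ch$. For $j\ne k$ and $|\vartheta-\vartheta'|\le h$,*

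$$P\{|x_{ij}(u,\vartheta)|\le1,\ |x_{ik}(u',\vartheta')|\le1\}\le Ch^2 .$$

*If $g$ vanishes outside $[-1,1]$ and $g''$ is Lipschitz, then $h^{-1}\mathrm Eg(x_{ij})=f(u)\int g+O(a^{-3})$.*

**Proof of Lemma A.3.** Under (A6), all claims follow from the density bounds for $Z_{ij}^\top\vartheta$ and from $f_\vartheta(u+hx)=f(u)+O(N^{-c})$ for $|x|\le1$.

Otherwise $\vartheta=\theta+h\tau$ with $|\tau|\le R/a$. Then $|x_{ij}|\le1$ forces $|U_{ij}-u|\le2h$, which gives the first two claims. Taylor's formula shows that $h^{-1}\mathrm Eg(x_{ij})$ equals

$$\int\Big[g(x)f+g'(x)fm^\top\tau+\tfrac12g''(x)f\,\tau^\top(\Sigma+mm^\top)\tau\Big]dx+O(|\tau|^3),$$

with $f,m,\Sigma$ evaluated at $u+hx$. Evaluating them at $u$ instead costs $O(N^{-c})$, and $\int g'=\int g''=0$. ∎

Set $L=N^{1/s+\eta/4}$, and let $\varepsilon^\circ_{ij}$ be $\varepsilon_{ij}1\{|\varepsilon_{ij}|\le L\}$ minus its mean. By (A5),

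$$\bar NL\le N^{-\eta/4}\sqrt{Nh}.\tag{A.2}$$

**Lemma A.4.** *Let $g$ be Lipschitz and vanish outside $[-1,1]$, let $\pi$ be a polynomial, and put $g_{ij}=g(x_{ij})\pi(Z_{ij})$.*

*(i) $\sum_{i,j}(g_{ij}-\mathrm Eg_{ij})$ and $\sum_{i,j}g_{ij}\varepsilon_{ij}$ are $O_p(a\sqrt{Nh})$. Replacing $\varepsilon_{ij}$ by $\varepsilon_{ij}^\circ$ changes the latter by $O_p(N^{-c}\sqrt{Nh})$.*

*(ii) $\sum_{i,j}K(x_{ij})|X_{ij}|$ and $\sum_i\{\sum_jK(x_{ij})\}^2$ are $O_p(Nh)$.*

*(iii) $(Nh)^{-1}\sum_i\{\sum_jK(x_{ij})\varepsilon_{ij}\}^2=\bar\sigma^2\|K\|^2f(u)+O_p(a^{-3})$.*

**Proof of Lemma A.4.** With probability $1-O(NL^{-s})\to1$, all $|\varepsilon_{ij}|$ and $|X_{ij}|$ are at most $L$. On this event $|\varepsilon_{ij}-\varepsilon_{ij}^\circ|\le CL^{1-s}\le CL/N$. After truncation, every sum considered is Lipschitz in $(u,\vartheta)$ with a constant polynomial in $N$. It is therefore enough to apply Bernstein's inequality over subjects on a net of polynomial size.

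By Lemma A.3, $\sum_jg_{ij}\varepsilon_{ij}^\circ$ has variance at most $C(N_ih+N_i^2h^2)\le CN_ih$, and it is bounded by $C\bar NL$. For a nonrandom set of subjects holding $N'$ observations, the sum over that set thus satisfies

$$\sum g_{ij}\varepsilon_{ij}^\circ=O_p(a\sqrt{N'h}+a^2\bar NL).\tag{A.3}$$

The same bound holds for $\sum(g_{ij}-\mathrm Eg_{ij})$. Applied to $|g|$ with $\pi=1$, it gives $\sum|g_{ij}|=O_p(Nh)$. Removing the truncation therefore costs $O_p(hL)$, and (i) follows from (A.2).

In (ii) and (iii), the truncated subject contributions are nonnegative and bounded by $C\bar N^2L^2\le CN^{1-\eta/2}h$. Their means add up to $O(Nh)$, so their variances add up to $O\{N^{-\eta/2}(Nh)^2\}$. Each sum is hence within $O_p(N^{1-c}h)$ of its mean, which proves (ii).

In (iii), terms with $j\ne k$ contribute $O(\bar Nh)$ to the normalized mean. The other terms are evaluated by Lemma A.3 with $g=K^2$, using $\mathrm E(\varepsilon_{ij}^\circ)^2=\mathrm E\varepsilon_{ij}^2+O(L^{2-s})$. Minkowski's inequality and (ii) remove the truncation. ∎

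Let $\mathcal D$ consist of the $\lceil n/\log^4n\rceil$ subjects with the fewest visits. Define $G^\circ$ as $G_n$, but with $\varepsilon^\circ_{ij}$ in place of $\varepsilon_{ij}$ and with all sums, including the one in $\bar\sigma^2$, restricted to $i\notin\mathcal D$. Let $I_n$ be an equispaced grid in $I$ with mesh of order $N^{-3}$, and put $M^\circ(\vartheta)=a\{\max_{u\in I_n}|G^\circ(u,\vartheta)|-b\}$.

**Lemma A.5.** $\sup_{\mathcal N}|M_n-M^\circ|=o_p(1)$.

**Proof of Lemma A.5.** The set $\mathcal D$ holds $O(Na^{-8})$ observations. By (A.3), it contributes $O_p(a^{-3})$ to the truncated version of $G_n$. The normalization changes by a factor $1+O(a^{-8})$, while $G_n=O_p(a)$. Truncation costs $O_p(N^{-c})$. So does discretization, because $f$ is Hölder and $\sqrt{f}\,G^\circ$ is $CN^2$-Lipschitz in $u$. All these errors are $o_p(1/a)$. ∎

Let $\mathbb W$ be the isonormal Gaussian process on the $L^2$ space of the law of $Z$, and set

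$$\mathbb G(u,\vartheta)=\{h\|K\|^2f(u)\}^{-1/2}\,\mathbb W\big[K\{(Z^\top\vartheta-u)/h\}\big].$$

**Lemma A.6.** *Proposition 3.3 holds with $\mathbb G$ in place of $G_n$.*

**Proof of Lemma A.6.** In this proof $U=Z^\top\theta_n$, the functions $f_n,m_n$ are the density of $U$ and the conditional mean of $Z$ given $U$, and $V=Z-m_n(U)$. The matrix $\Sigma$ still refers to $\theta$. Uniformly on $J$, $f_n=f+O(N^{-c})$ and $\mathrm{Cov}(V\mid U=u)=\Sigma(u)+O(N^{-c})$.

The interval $\mathcal X=I/h$ has length $\ell$. For $x$ within distance one of $\mathcal X$, write

$$\mathbb W_x[g(y,V)]=\mathbb W\big[g(U/h-x,V)\{h\|K\|^2f_n(U)\}^{-1/2}\big].$$

For $t\in\{t_1,\dots,t_k\}$, define

$$H_t(x)=\mathbb W_x[K(y+V^\top t/a)],\qquad G_0(x)=\mathbb W_x[K(y)],$$

$$G_1(x)=\mathbb W_x[K'(y)V],\qquad G_{2,t}(x)=\mathbb W_x[K''(y)(V^\top t)^2].$$

By (A3), (A4) and, where it applies, (A6), all processes below meet the increment condition of Lemma A.2(i).

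The process $G_0$ is stationary with covariance $\|K\|^{-2}\int K(y)K(y+x)dy\ge0$, so Lemma A.2(ii) applies to it. Since $\mathrm E(V\mid U)=0$, the whole process $G_1$ is independent of $G_0$. Also $\mathrm{Cov}\,G_1(x)=\lambda\Sigma(hx)+o(1)$. The restrictions of $(G_0,G_1)$ to two sets more than distance 2 apart are independent.

*Step 1: centering the covariates.* The integrands that define $\mathbb G(hx,\theta_n+ht/a)$ and $H_t\{x-m_n(hx)^\top t/a\}$ vanish unless $|U-hx|\le2h$. They differ only through $m_n(U)-m_n(hx)$ and $f_n(U)-f(hx)$. The difference of the two processes thus has standard deviation $O(N^{-c})$, and its supremum is $o_p(1/a)$.

The continuous map $x\mapsto x-m_n(hx)^\top t/a$ sends $\mathcal X$ onto an interval whose endpoints are within $O(1/a)$ of those of $\mathcal X$. Within distance one of these endpoints, $H_t=O_p(1)$, whereas $b\to\infty$. It therefore suffices to find the joint limit of the variables $a(\sup_{\mathcal X}|H_{t_l}|-b)$.

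*Step 2: expansion at high points.* The second-order Taylor remainder of $H_t$ has standard deviation $O(a^{-3})$. Hence, uniformly on $\mathcal X$,

$$H_t=G_0+a^{-1}t^\top G_1+\tfrac12a^{-2}G_{2,t}+O_p(a^{-2}).\tag{A.4}$$

For $\nu=\pm1$, we compare $a\{\nu H_t(x)-b\}$ with

$$a\{\nu G_0(x)-b\}+\nu t^\top G_1(x)-\frac\lambda2t^\top\Sigma(hx)t.\tag{A.5}$$

With probability tending to one, $|G_1|$ and $|G_{2,t}|$ are at most $Ca$ on $\mathcal X$. For a large constant $C_0$, both expressions are then at most $-a+O(1)$ wherever $\nu G_0(x)<a-C_0$. Such pairs $(x,\nu)$ can be ignored. Call the others high.

Put $Q(x)=G_{2,t}(x)+\lambda t^\top\Sigma(hx)t\,G_0(x)$. Since $\int KK''=-\|K'\|^2$, we have $\mathrm{Cov}\{Q(x),G_0(x)\}=o(1)$ uniformly. For fixed $\epsilon\in(0,1)$ and large $n$, the processes $G_0\pm\epsilon Q$ thus have variance at most $1+C\epsilon^2$. By Lemma A.2(i), with probability tending to one,

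$$\sup_{\mathcal X}(|G_0|+\epsilon|Q|)\le(1+C\epsilon^2)a+C .$$

At high pairs this gives $|Q|\le C\epsilon a+C/\epsilon$, so $Q=o_p(a)$ there. Also $\nu G_0/a=1+o_p(1)$ there. Hence $\nu G_{2,t}/a=-\lambda t^\top\Sigma(hx)t+o_p(1)$. By (A.4), the two expressions differ by $o_p(1)$, uniformly over high pairs.

*Step 3: Poisson approximation.* Fix $z_1,\dots,z_k$ and let

$$\Psi(u,v)=\max_l\Big\{t_l^\top v-\frac\lambda2t_l^\top\Sigma(u)t_l-z_l\Big\}.$$

The limit (2.3) is continuous in the $z_l$. In view of (A.5), it remains to prove

$$P\big[\nu G_0(x)\le b-a^{-1}\Psi\{hx,\nu G_1(x)\}\text{ for all }x,\nu\big]\to\exp\{-2\mathrm Ee^{\Psi(U^*,\xi)}\}.\tag{A.6}$$

Split $\mathcal X$ into cells of fixed length $\rho\le1$. One incomplete cell is negligible. Let $\Psi^+_{j,\nu}$ and $\Psi^-_{j,\nu}$ be the supremum and infimum of $\Psi\{hx,\nu G_1(x)\}$ over cell $j$. By Lemma A.2(i), they have exponential moments of every order, bounded uniformly in $j$, $n$ and $\rho$. The derivative of $G_1$ has bounded variance, so $\mathrm E(\Psi^+_{j,\nu}-\Psi^-_{j,\nu})^2\le C\rho^2+o(1)$.

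For either choice of superscript, define

$$A_{j,\nu}=\Big\{\sup_{\text{cell }j}\nu G_0>b-\Psi^\pm_{j,\nu}/a\Big\}.$$

The two resulting probabilities that no $A_{j,\nu}$ occurs bracket the left side of (A.6).

Let $p_n(y)=\ell P(\sup_{[0,\rho]}G_0>b-y/a)$. Lemma A.2(ii) and the definition of $b$ give $p_n(y)\to\rho e^y$ locally uniformly. The same lemma and the inequality $-w^2/2\le b^2/2-bw$ give $P(\sup_{[0,\rho]}G_0>w)\le Ce^{b^2/2-bw}$ for $w\ge0$. This bound is trivial for $w<0$, so $p_n(y)\le Ce^{2|y|}$ for all $y$. Conditioning on $G_1$ yields $\ell P(A_{j,\nu})=\rho\,\mathrm E\exp(\Psi^\pm_{j,\nu})+o(1)$ uniformly in $j$. Summing gives

$$\sum_{j,\nu}P(A_{j,\nu})=2\mathrm Ee^{\Psi(U^*,\xi)}+O(\rho)+o(1).\tag{A.7}$$

We claim that two distinct events whose cells are within distance 2 have joint probability $o(1/\ell)$. First replace both thresholds by $w=b-y_0/a$, with $y_0$ fixed.

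- For equal signs, enlarge one cell until it is adjacent to the other. Apply Lemma A.2(ii) to the two intervals and to their union. Inclusion–exclusion gives $o(1/\ell)$, because the asymptotic formula is additive in length.
- For opposite signs, $G_0(x)-G_0(x')$ must exceed $2w$ somewhere on a bounded set. Its variance is at most 2, so Borell's inequality gives $\exp\{-(2w-C)^2/4\}=o(1/\ell)$.

Now let $\Psi_1,\Psi_2$ be the two random variables in the thresholds. The event that either exceeds $y_0$ contributes at most

$$C\ell^{-1}\mathrm E\big[e^{2|\Psi_1|}1\{\Psi_1\vee\Psi_2>y_0\}\big].$$

This is an arbitrarily small multiple of $1/\ell$ for large $y_0$, which proves the claim.

For fixed $\rho$ there are $O(\ell)$ events, each with a bounded number of neighbors. Apply Lemma A.2(iii) and (A.7), and then let $\rho\to0$. This proves (A.6). ∎

**Lemma A.7.** *For the $\psi_i$ in (2.4), the sum $\sum_{i\in\mathcal D}\psi_i$ can be coupled with a centered Gaussian vector of the same covariance so that their expected distance is at most $C\log n$.*

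**Proof of Lemma A.7.** We use Lindeberg's argument. Let $F$ be 1-Lipschitz on $\mathcal L$. Replace the summands one at a time by independent Gaussian vectors with the same first two moments. The first replacement changes $\mathrm EF$ by at most $C$.

At replacement $k\ge2$, the Gaussian vectors already inserted have total covariance at least $c(k-1)$ times the identity on $\mathcal L$. The convolution of $F$ with their law has third derivatives bounded by $C/(k-1)$. By Taylor's formula, this replacement costs at most $C/(k-1)$. Summing over $k$ and using Kantorovich duality gives the result. ∎

### A.2. Proofs of propositions and theorems

Write $K_l(x)=x^lK(x)$ and $e_0=(1,0)^\top$. For $k,l\in\{0,1\}$, let

$$A_{kl}=\frac1{Nh}\sum_{i,j}K_{k+l}(x_{ij}),\qquad B_l=\frac1{Nh}\sum_{i,j}K_l(x_{ij})\varepsilon_{ij}.$$

Lemmas A.3 and A.4 give

$$A=f(u)\operatorname{diag}\Big(1,\int K_2\Big)+O_p(a^{-3}),\qquad B=O_p(\delta_n).\tag{A.8}$$

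The local linear weights are $w_{ij}=(Nh)^{-1}e_0^\top A^{-1}(1,x_{ij})^\top K(x_{ij})$. They satisfy

$$\sum w_{ij}=1,\qquad\sum w_{ij}x_{ij}=0,\qquad\sum|w_{ij}|(1+|X_{ij}|)=O_p(1).\tag{A.9}$$

**Proof of Proposition 3.1.** With the weights evaluated at $\hat\theta$,

$$\begin{aligned}\hat\phi(u;\hat\Theta)-\phi(u)={}&e_0^\top A^{-1}B+\sum w_{ij}X_{ij}^\top(\beta-\hat\beta)\\&+\sum w_{ij}\{\phi(U_{ij})-\phi(Z_{ij}^\top\hat\theta)\}+\sum w_{ij}\{\phi(Z_{ij}^\top\hat\theta)-\phi(u)\}.\end{aligned}$$

By (A.9), the last three terms are $O_p(n^{-1/2}+|\hat\theta-\theta|^{\gamma\wedge1}+h^\gamma)$. This is $o_p\{(a\sqrt{Nh})^{-1}\}$ by (A5) and (2.5). By (A.8), the first term is $B_0/f(u)+O_p(a^{-3}\delta_n)$. Hence, uniformly on $I'$,

$$\sqrt{Nh}\{\hat\phi(u;\hat\Theta)-\phi(u)\}=\bar\sigma\|K\|f(u)^{-1/2}G_n(u,\hat\theta)+o_p(1/a).\tag{A.10}$$

The residuals that enter $\hat C_n$ on $I$ have $Z_{ij}^\top\hat\theta\in I'$. By (A.1), $\max|X_{ij}||\hat\beta-\beta|=O_p(N^{1/s}n^{-1/2})=O_p(N^{-c})$. Together with (A.10) and (A1), this gives $\max|\hat\varepsilon_{ij}-\varepsilon_{ij}|=O_p(N^{-c})$ over these residuals. By Minkowski's inequality and Lemma A.4(ii), Lemma A.4(iii) remains true on $I$ with $\hat\varepsilon_{ij}$ and $\hat\theta$.

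Replacing $\hat\theta$ by $\theta$ changes $\hat f$ by at most $C|\hat\theta-\theta|/h_f^2=O_p(n^{-1/10}\log n)$. At $\theta$, the bias of $\hat f$ is $O(N^{-c})$. The squared ranges of its subject contributions add up to at most $C\bar N/(Nh_f^2)\le CN^{-4/15}$. Hoeffding's inequality on a grid gives $\sup_I|\hat f-f|=O_p(N^{-c})$.

Thus $\hat C_n(u)=\bar\sigma^2\|K\|^2f(u)^{-1}\{1+O_p(a^{-3})\}$. Since $G_n=O_p(a)$, the result follows from (A.10). ∎

**Proof of Proposition 3.2.** By Lemma A.4(i) with $g=K''$, the Hessian of $aG_n(u,\vartheta)$ in $\vartheta$ has norm at most $2\Lambda_n(a/h)^2$ on $I\times\mathcal N$, for some $\Lambda_n=O_p(1)$. Each function $\pm aG_n(u,\vartheta)+\Lambda_n(a/h)^2|\vartheta|^2$ is therefore convex, and so is their supremum. ∎

**Proof of Proposition 3.3.** By Lemma A.5 we may work with $M^\circ$. Consider the $O(N^3)$ variables $G^\circ(u,\theta_n+ht_l/a)$ with $u\in I_n$ and $l\le k$. Their subject contributions are bounded by $CN^{-\eta/4}$, by (A.2).

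In their covariances, the terms from a single visit add up exactly to the covariances of $\mathbb G$. The terms from distinct visits add up to $O(\bar Nh)$ by Lemma A.3, which also shows that the variances tend to one. Lemma A.1 thus replaces $G^\circ$ by $\mathbb G$ with error $O(N^{-c})$.

Finally, the derivative of $\sqrt f\,\mathbb G$ in $u$ is uniformly $O_p(a/h)$ by Lemma A.2(i), and $f$ is Hölder. So $I_n$ can be replaced by $I$, and Lemma A.6 applies. ∎

**Proof of Proposition 3.4.** By (A.9), changing $\beta'$ to $\beta$ costs $O_p(|\beta'-\beta|)$. At $\vartheta=\theta+h\tau$,

$$\hat\phi(u;\beta,\vartheta)-\phi(u)=e_0^\top A^{-1}(B+F),\qquad F_l=\frac1{Nh}\sum_{i,j}K_l(x_{ij})\{\phi(U_{ij})-\phi(u)\}.$$

Let $\partial$ denote a partial derivative in $\tau$. By Lemma A.4(i), $B$, $\partial B$ and $\partial^2B$ are $O_p(\delta_n)$, while $F$ and $\partial F$ are $O_p(h^{\gamma\wedge1})$.

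At $\tau=0$, the gradient of $A_{kl}$ has mean $\int K_{k+l}'(x)(fm)(u+hx)dx=O(N^{-c})$. This mean is Lipschitz in $\tau$, so $\partial A=O_p(1/a)$. With (A.8), we obtain

$$\begin{aligned}\partial\hat\phi&=e_0^\top A^{-1}\partial(B+F)-e_0^\top A^{-1}(\partial A)A^{-1}(B+F)\\&=f(u)^{-1}\,\partial B_0\big|_{\tau=0}+O_p(\delta_n/a+h^{\gamma\wedge1}).\end{aligned}$$

Integrating from $0$ to $\tau$ gives the expansion. The upper bound on $\Delta_n$ is Lemma A.4(i).

For the lower bound, take at least $c/h$ points, spaced $3h$ apart, inside the subinterval on which $e^\top\Sigma e\ge c$. After truncation of the errors, the values of $\sqrt{Nh}\,e^\top\Delta_n$ at these points have variances in $[c,C]$ and covariances $O(\bar Nh)$. By Lemma A.1 they can be replaced by independent normal variables. The maximum of these exceeds $c'a$, for some $c'>0$, with probability tending to one. ∎

**Proof of Theorem 2.1.** By (A5), $h^{\gamma\wedge1}\le h+o(\delta_n)$.

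(i) Here $\delta_n=O(h)$ and $nh^2\ge Nh^3/(\bar Nh)\ge cN^\eta\log n$. So $\tau=(\hat\theta-\theta)/h=o_p(1/a)$, and Proposition 3.4 gives (2.1).

(ii) Work along a subsequence on which $Nh^3/\log n\to0$, so that $h=o(\delta_n)$. Put $r=\min(n^{-1/2},h/a)$ and

$$\theta_n=(\theta+re)/|\theta+re|=\theta+re+O(r^2).$$

By Proposition 3.4 and (A.1), with probability tending to one,

$$\sqrt n\sup_{u\in I}|\hat\phi(u;\beta,\theta_n)-\hat\phi(u;\Theta)|\ge\frac{c\sqrt n\,r\delta_n}h=c\min\Big\{\frac a{\sqrt{Nh^3}},\sqrt{\frac n{Nh}}\Big\}\to\infty.\tag{A.11}$$

Given a $\sqrt n$-consistent estimator, replace its index estimate by $\theta_n$ whenever that estimate is within $C_1n^{-1/2}$ of $\theta$. This is a modification. For large $C_1$, the replacement occurs with probability at least $1/2$. Estimating $\beta$ contributes only $O_p(n^{-1/2})$, so (2.1) fails.

(iii) The laws of the data under $\theta$ and $\theta_n$ satisfy

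$$\mathrm E_{\theta_n}\Big(\frac{dP_\theta}{dP_{\theta_n}}\Big)^2=\mathrm E\exp\sum_{i,j}\{\phi(Z_{ij}^\top\theta)-\phi(Z_{ij}^\top\theta_n)\}^2\le e^{CNr^2}\le C .$$

By the Cauchy–Schwarz inequality, a sequence that is tight under $P_{\theta_n}$ is tight under $P_\theta$. An estimator with both properties would therefore be within $O_p(n^{-1/2})$ of both oracles under $P_\theta$. This contradicts (A.11). ∎

**Proof of Theorem 2.2.** *Step 1: tightness.* Let $\bar\theta$ be a possibly random center such that $\bar\theta+(h/a)[-2R,2R]^q\subset\mathcal N$ with probability tending to one, the constant in $\mathcal N$ being enlarged as needed. Suppose that $M_n(\bar\theta+ht/a)=O_p(1)$ for each $t$.

By Proposition 3.2, $F_n(t)=M_n(\bar\theta+ht/a)+\Lambda_n|t|^2$ is convex on $[-2R,2R]^q$. It is bounded above by its maximum over the vertices, and below through $F_n(t)\ge2F_n(0)-F_n(-t)$. Hence $\sup|F_n|=O_p(1)$. By convexity, $F_n$ has an $O_p(1)$ Lipschitz constant on $[-R,R]^q$, and so does $M_n(\bar\theta+ht/a)$.

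Finite-dimensional convergence therefore implies weak convergence. With Proposition 3.3, this settles the case $\tilde\theta=\theta$.

*Step 2: extracting a Gaussian component.* Let $\tilde\theta$ be as in (2.4), with $d=\dim\mathcal L\ge1$. Let $\psi_i^\circ$ be $\psi_i1\{|\psi_i|\le n^{2/5}\}$ minus its mean, which is $O(n^{-4/5})$. With probability tending to one, no $\psi_i$ is truncated. Put $S=n^{-1/2}\sum_{i\notin\mathcal D}\psi_i^\circ$.

By Lemma A.7, on an enlarged probability space there is a centered Gaussian vector $\Xi$ in $\mathcal L$, independent of the subjects outside $\mathcal D$, with

$$\Big|n^{-1/2}\sum_{i\in\mathcal D}\psi_i-\Xi\Big|=O_p(n^{-1/2}\log n).$$

Its covariance eigenvalues on $\mathcal L$ are of order $\log^{-4}n$, so its density $\varphi$ satisfies $\varphi(0)\le C\log^{2d}n$. For a nonrandom $\theta_n=\theta+O(n^{-4/5})$, the center $\bar\theta=\theta_n+r_n(S+\Xi)$ obeys

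$$|\tilde\theta-\bar\theta|=O_p(n^{-1}\log n)=o_p(h/a),$$

by (A.1). By Step 1 and Lemma A.5, it suffices to prove finite-dimensional convergence of $M^\circ(\bar\theta+ht/a)$.

*Step 3: decoupling.* Fix $t_l,z_l$ for $l\le k$, and let

$$\mathcal E(\vartheta)=\{M^\circ(\vartheta+ht_l/a)\le z_l\text{ for all }l\le k\}.$$

The sum $\sum_jK(x_{ij})\varepsilon_{ij}^\circ$ has second moment at most $CN_ih$, and it is nonzero with probability at most $C\bar Nh$. Hölder's inequality with exponents $2,3,6$ gives

$$|\mathrm{Cov}\{G^\circ(u,\vartheta),S\}|\le\frac C{\sqrt{nNh}}\sum_i(N_ih)^{1/2}(\bar Nh)^{1/6}\le C(\bar Nh)^{1/6}.$$

Use coordinates on $\mathcal L$ that diagonalize $\mathrm{Cov}\,\Xi$. The coordinates of $S$ have variances in $[c,C]$ and summands bounded by $2n^{-1/10}$. Apply Lemma A.1 jointly to $S$ and the values of $G^\circ$ that define $\mathcal E(\vartheta)$, with a Gaussian vector in which these two blocks are independent. Applying the same bound to each block separately, we get

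$$|P\{\mathcal E(\vartheta),\,S\in\mathcal R\}-P\{\mathcal E(\vartheta)\}P(S\in\mathcal R)|\le CN^{-c},\tag{A.12}$$

uniformly over rectangles $\mathcal R$ and nonrandom $|\vartheta-\theta|\le n^{-1/2}\log^2n$.

Since $\Xi$ is independent of $(G^\circ,S)$,

$$P\{\mathcal E(\bar\theta)\}=\int_{\mathcal L}\mathrm E\big[1_{\mathcal E(\theta_n+r_ny)}\,\varphi(y-S)\big]dy .$$

The region $|y|>\log n$ contributes at most $P(|S+\Xi|>\log n)\to0$.

For a standard exponential variable $\chi$, we have $e^{-x^2/2}=P(|x|\le\sqrt{2\chi})$. Applied in each coordinate, this shows that $\varphi(y-\cdot)/\varphi(0)$ is a probability mixture of indicators of rectangles. By (A.12),

$$P\{\mathcal E(\bar\theta)\}=\int_{|y|\le\log n}P\{\mathcal E(\theta_n+r_ny)\}\,\mathrm E\varphi(y-S)\,dy+O(N^{-c}\log^{3d}n)+o(1).$$

Proposition 3.3 holds for arbitrary nonrandom sequences. With Lemma A.5, it shows that $P\{\mathcal E(\theta_n+r_ny)\}$ converges to $P\{\mathbb M(t_l)\le z_l,\ l\le k\}$ uniformly in $|y|\le\log n$. The integral of $\mathrm E\varphi(y-S)$ over this region tends to one, which finishes the proof. ∎

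**Proof of Theorem 2.3.** The estimator is $\sqrt n$-consistent. Proposition 3.1 and the equicontinuity implied by Theorem 2.2 give

$$D_n(\hat\Theta)=M_n(\tilde\theta+h\hat t/a)+o_p(1)\le\sup_{t\in\mathcal T}M_n(\tilde\theta+ht/a)+o_p(1),$$

with equality for a maximizer. The supremum converges in law to $\sup_{\mathcal T}\mathbb M$. By (2.3), the latter has distribution function $\exp\{-2W(\mathcal T)e^{-z}\}$. ∎

**Proof of Theorem 2.4.** In (iii), Proposition 3.1 and Theorem 2.2 give $D_n(\hat\Theta)=M_n(\tilde\theta)+o_p(1)$, which converges in law to $\mathbb M(0)$. Part (i) is the case $\tilde\theta=\theta$, because $nh^2/\log n\to\infty$ means $n^{-1/2}=o(h/a)$.

For (ii), take a subsequence on which $h/a=O(n^{-1/2})$, and let $\mathcal T_R=\{ve:|v|\le R\}$. For a standard normal variable $g$ and $r\ge0$,

$$\mathrm E\sup_{|y|\le r}e^{yg-y^2/2}=\frac1{\sqrt{2\pi}}\int e^{-\operatorname{dist}(x,[-r,r])^2/2}dx=1+r\sqrt{2/\pi}.$$

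Consequently,

$$W(\mathcal T_R)=1+R\sqrt{2\lambda/\pi}\;\mathrm E\{e^\top\Sigma(U^*)e\}^{1/2},$$

which tends to infinity with $R$ by (ND). Choose $R$ so that $\exp\{-2W(\mathcal T_R)e^{-z}\}<\epsilon/2$.

For the fixed law under consideration, $M_n$ is a function of the data. Let $\hat t$ be a measurable maximizer of $M_n(\theta+ht/a)$ over $\mathcal T_R$, and let $\theta^\dagger$ be $\theta+h\hat t/a$ scaled to unit length. Since $e\perp\theta$, the scaling moves it by only $O(h^2/a^2)$. So the equality case of Theorem 2.3 applies to $\theta^\dagger$.

Let $(\check\beta,\check\theta)$ be the given estimator. Choose $C_1$ with $\limsup_nP(|\check\theta-\theta|>C_1n^{-1/2})<\epsilon/2$. Along the subsequence, replace $\check\theta$ by $\theta^\dagger$ whenever $|\check\theta-\theta|\le C_1n^{-1/2}$, and otherwise leave the estimator unchanged. The result $\hat\Theta$ is a modification. Along the subsequence,

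$$\limsup P\{D_n(\hat\Theta)\le z\}\le\epsilon/2+\exp\{-2W(\mathcal T_R)e^{-z}\}<\epsilon .\qquad∎$$

**Proof of Theorem 2.5.** By Proposition 3.1, $D_n(\hat\beta,\theta^*)=M_n(\theta^*)+o_p(1)$. Let $\theta^{**}$ be $\theta+\omega_nn^{-1/2}\zeta$ scaled to unit length.

Given the data, the two vectors before scaling are Gaussian with the same covariance and with means $\hat\theta$ and $\theta$. The total variation distance between the laws of $(\text{data},\theta^*)$ and $(\text{data},\theta^{**})$ is thus at most

$$\mathrm E\min\{1,\sqrt n\,|\hat\theta-\theta|/\omega_n\}\to0 .$$

The vector $\theta^{**}$ is independent of the data, and it lies within $n^{-1/2}\log^2n$ of $\theta$ with probability tending to one. Conditioning on it and applying Proposition 3.3 with $k=1$ and $t_1=0$ gives (2.2). ∎

Corollary 2.1 follows because its coverage event is $\{D_n\le Q_{1-\alpha}\}$.

## References

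Adler, R. J. and Taylor, J. E. (2007) *Random Fields and Geometry*. Springer, New York.

Arratia, R., Goldstein, L. and Gordon, L. (1989) Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17** 9–25.

Bickel, P. J. and Rosenblatt, M. (1973) On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

Cai, L., Jin, L. and Wang, S. (2020) Oracally efficient estimation and simultaneous inference in partially linear single-index models for longitudinal data. *Electron. J. Stat.* **14** 2395–2438.

Cao, H., Liu, W. and Zhou, Z. (2018) Simultaneous nonparametric regression analysis of sparse longitudinal data. *Bernoulli* **24** 3013–3038.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017) Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

Gu, L. and Yang, L. (2015) Oracally efficient estimation for single-index link function with simultaneous confidence band. *Electron. J. Stat.* **9** 1540–1561.

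Hüsler, J. and Reiss, R.-D. (1989) Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* **7** 283–286.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009) Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* **37** 2042–2065.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983) *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Li, G., Peng, H., Dong, K. and Tong, T. (2014) Simultaneous confidence bands and hypothesis testing for single-index models. *Statist. Sinica* **24** 937–955.

Mammen, E., Rothe, C. and Schienle, M. (2012) Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* **40** 1132–1170.

Pollard, D. (1991) Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

Smith, R. L. (1990) Max-stable processes and spatial extremes. Unpublished manuscript.

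Tian, X. and Taylor, J. (2018) Selective inference with a randomized response. *Ann. Statist.* **46** 679–710.

Vitale, R. A. (1996) The Wills functional and Gaussian processes. *Ann. Probab.* **24** 2172–2178.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. and Xie, Y. (2026) On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

Zhang, T., Wang, Y., Lu, Y. and Ran, M. (2026) Block empirical likelihood inference for longitudinal generalized partially linear single-index models. arXiv:2602.14981.
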